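# THE HEAD DIMENSION OF TIED CAUSAL ATTENTION: A SHARP EXPONENT 3/7 FOR SPARSE PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a causal mask, a head with tied query and key projections (Q=K) can approximate every causal attention pattern on $L$ tokens in dimension $L-1$. An untied head needs dimension at most $2k$ when the pattern has at most $k$ nonzero entries in each row and column. Whether a dimension depending only on $k$ also suffices under tying was left open. We show that it does not, and we determine the growth rate. For every fixed $k\ge5$, the worst-case dimension of a single tied head is $L^{3/7}$, up to polylogarithmic factors. The lower bound holds at constant entrywise error and assumes nothing about norms, logits, or precision. The matching construction reaches arbitrary accuracy, using very large logits and spherical codes from generalized quadrangles.

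## 1 INTRODUCTION

Tying queries to keys turns the attention logits into a Gram matrix. A causal mask hides half of that matrix, so its symmetry no longer prevents directed routing. The visible half must still extend to a positive semidefinite matrix. What does this requirement cost in head dimension?

Anonymous (2026) showed that dimension $L-1$ always suffices for a tied causal head, whereas $2k$ suffices for an untied head on $k$-sparse patterns. That paper separates the two models by the norms of their features. After its Theorem 3.2, it asks whether the tied dimension can be bounded in terms of $k$ alone. A norm separation cannot answer this, because arbitrarily large features might compensate for a small dimension.

We resolve the question with matching exponents. **Our contributions** are as follows.

- **A lower bound at every norm.** Some causal pattern with at most five nonzero entries per row and column requires tied dimension $L^{3/7}/\mathrm{polylog}\,L$, even at entrywise error $1/36$. An untied head approximates it arbitrarily well in dimension $10$.
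- **A matching construction.** For fixed $k$ and unrestricted norms, every causal $k$-sparse pattern can be approximated arbitrarily well in tied dimension $O_k(L^{3/7}\log^4L)$.

Thus the bound $L-1$ can be improved by a factor $L^{4/7}$ on such patterns, and no further, up to logarithms.

### 1.1 Related Work

**Sparse attention patterns.** Likhosherstov et al. (2021) and Sanford et al. (2023) realize sparse patterns with low-dimensional untied heads. Tied heads have been studied empirically (Kitaev et al., 2020; Kayyam et al., 2026). The closest work is Anonymous (2026). We use its model, and our starting identity (A.2) comes from the proof of its Proposition 3.2. We know of no earlier published bound, upper or lower, that improves on its dimension estimates when norms are unrestricted.

**Spherical codes.** Balla (2023) proved that $\mathbb R^d$ contains only $(2+o(1))d$ unit vectors with pairwise inner products at most $o(d^{-2/3})$. The exponent is sharp by a construction of Sidel'nikov, and also by the codes of Cameron et al. (1978), which we use. Lemma A.1 is a matrix version of this phenomenon. Its trace-of-the-cube argument appears in Cohn et al. (2024, proof of Theorem 1.3).

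We also use the Rademacher–Menshov dyadic decomposition, Bernstein's argument for absolute convergence of Fourier series, the Lévy–Ciesielski expansion, and the use of random projections for graph representations (Frankl & Maehara, 1988).

### 1.2 Preliminaries

A tied head acts through $Z=XW_Q=XW_K\in\mathbb R^{L\times d}$, with rows $z_i$. Its attention matrix is
$$\mathcal A(Z):=\mathrm{Softmax}(ZZ^\top+M_{\rm MASK}),$$
where $M_{\rm MASK}$ is the causal mask. Every $Z$ occurs, by taking $W_Q=W_K=I_d$.

A row-stochastic matrix $A$ is *causal $(k,\gamma)$-sparse* if it is lower triangular, has at most $k$ nonzero entries in each row and column, and has ratios at most $\gamma$ between nonzero entries of a row. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_3}$ for the spectral, Frobenius and Schatten-3 norms, and $|\cdot|$ for Euclidean length. The symbol $\log$ has base two.

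## 2 A LOWER BOUND AT EVERY NORM

**Theorem 2.1 (Dimension lower bound).** *There is an absolute constant $C$ such that, for every sufficiently large $L$, some causal $(5,2)$-sparse pattern $A$ has the following property. Every $Z\in\mathbb R^{L\times d}$ with $\max_{i,j}|\mathcal A(Z)_{ij}-A_{ij}|\le1/36$ satisfies*
$$d\ge \frac{L^{3/7}}{(\log L)^C}.$$

**Proof idea.** We divide the sequence into about $L^{3/7}$ blocks. Edges inside a block force its features to follow a Hölder-$1/2$ curve in the time parameter $t_i=-|z_i|^2$. Edges between blocks impose sign conditions on differences of features.

The head is free to choose the times, and this is the main difficulty. We show that each block is either *flat* somewhere, or *steep*, meaning that its time increments shrink geometrically over many scales. Flat blocks yield nearly orthogonal vectors. Steep blocks yield vectors whose inner products are bounded only from above. We control those inner products by averaging over edges placed according to multiplication in a finite field. The full proof is in Appendix A.

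## 3 A MATCHING CONSTRUCTION

**Theorem 3.1 (Dimension upper bound).** *For every $k$ there is a constant $C_k$ such that the following holds for all $L$ sufficiently large in terms of $k$. For every $\gamma\ge1$, every causal $(k,\gamma)$-sparse $A$, and every $\varepsilon>0$, there is $Z\in\mathbb R^{L\times d}$ with*
$$d\le C_kL^{3/7}(\log L)^4\qquad\text{and}\qquad\|\mathcal A(Z)-A\|_2<\varepsilon .$$

**Proof idea.** We split each block into short tracks with widely separated scales. Between tracks, an unwanted logit then only needs to be negative. Within a track, a Brownian kernel supplies logits that are constant along each row. A spherical code lets the tracks share coordinates. One further coordinate per block removes the pairs that the code does not control. The full proof is in Appendix B.

**Corollary 3.2.** *Fix $k\ge5$, $\gamma\ge2$ and $0<\varepsilon\le1/36$. The least tied head dimension that approximates every causal $(k,\gamma)$-sparse pattern to spectral error $\varepsilon$, with unrestricted norms, is $L^{3/7}$ up to polylogarithmic factors.*

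This follows because the spectral norm dominates every entry. For comparison, the untied bound $2k$ of Anonymous (2026, Theorem 3.1) also holds under the mask, which only removes entries whose target is zero.

**Interpretation of the exponent.** Informally, blocks of length $b$ cost $L/b$ coordinates to separate. Their features can absorb positive inner products of relative size $b^{-1/2}$. Dimension $d$ allows one-sided interference $d^{-2/3}$, so sharing coordinates costs $b^{3/4}$. The two costs meet at $b=L^{4/7}$.

## 4 CONCLUSION

For fixed sparsity $k\ge5$, tying queries to keys raises the worst-case dimension of a causal head from a constant to $L^{3/7+o(1)}$. Large norms cannot remove this cost.

**Limitations:** The results are asymptotic and concern one head. We do not determine the logarithmic factors, the dependence on $k$, or the behavior for $k\le4$. The hard pattern is artificial and has a positive diagonal. The construction uses logits that grow faster than any polynomial in $L$, so it is not a practical design. We report no experiments.

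---

# APPENDIX

Both proofs use the Chernoff bound for sampling without replacement (Hoeffding, 1963): a hypergeometric variable $Y$ satisfies $\Pr(Y\ge u)\le2^{-u}$ whenever $u\ge6\,\mathbb EY$.

## A TECHNICAL DETAILS IN SECTION 2

Here $X\lesssim Y$ means $X\le(\log L)^CY$ for an absolute $C$ and large $L$. We write $X\approx Y$ when this holds in both directions.

The *Bessel constant* $\mathrm{Bes}(x_v)$ of a family of vectors is the spectral norm of its Gram matrix. Equivalently, it is the least $\lambda$ with $\sum_v\langle u,x_v\rangle^2\le\lambda|u|^2$ for all $u$. It is convex in the family and subadditive under unions.

The *energy* of a finite sequence $f$ of vectors is
$$V(f):=\max_{p_1<p_2<\cdots}\ \sum_l|f(p_{l+1})-f(p_l)|^2 .$$
Its square root is a seminorm, so $V$ is convex. The energies on disjoint index intervals sum to at most $V(f)$. All sequences and families below have size at most $L$.

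We use four lemmas, proved in Appendix A.2.

**Lemma A.1 (One-sided comparison).** *If $G\succeq0$, $E$ is symmetric, and $G\le E$ entrywise, then $\|G\|_2\le2\|E\|_2$ and $\|G\|_{S_3}\le3\|E\|_{S_3}$.*

**Lemma A.2 (Maximal inequality).** *For every sequence $f$ and family $(x_w)$,*
$$\sum_w\max_{p,p'}\langle f(p)-f(p'),x_w\rangle^2\lesssim V(f)\,\mathrm{Bes}(x_w).$$

**Lemma A.3 (Obtuse sequences).** *Let $f_v$ be sequences of vectors of length $\lesssim1$. Suppose that for each pair $v\ne w$ there are indices with $\langle f_v(p_{vw}),f_w(p_{wv})\rangle\le1/L$. Then every choice of $x_v$ in the convex hull of $f_v$ satisfies $\mathrm{Bes}(x_v)\lesssim1+\sum_vV(f_v)$.*

For a power of two $q\ge2$, identify $\{0,\dots,q-1\}$ with $\mathbb F_q$, using binary digits as coordinates over $\mathbb F_2$. Fix a generator $\theta$ of $\mathbb F_q^*$.

**Lemma A.4 (Twisted averages).** *Let $2\le q\le R$ be powers of two, and let $x$ range over $R$ consecutive integers. Let $g_x$ be sequences indexed by $\mathbb F_q$, with $\sum_xV(g_x)\le1$ and overall mean $\bar g$. Then*
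$$\sum_{c\in\mathbb F_q}\Big|\frac1R\sum_xg_x(\theta^xc)-\bar g\Big|^2\le\frac{2(\log q)^2}{R}.$$

### A.1 Proof of Theorem 2.1

**Step 1: The pattern.** Let $P$ be the least power of two with $P\ge50\log L$, and let $J=P\lceil\log L\rceil^3$. Let $R$ be the largest power of two with $PJR^7\le L$. Then $R^7\approx L$, and we must prove $d\gtrsim R^3$.

Cut the first $PJR^7$ tokens into $R^3$ *blocks*, each block into $P$ *pieces*, and each piece into $R^4$ *cells* of $J$ tokens. All of these are intervals. We define a graph on the tokens, leaving the remaining tokens isolated.

*Internal edges.* Each block receives three kinds of edges.

1. Join consecutive tokens.
2. Join the two endpoints of the block, split its interior into two nearly equal intervals, and recurse on each. Every token receives at most one such edge.
3. Let $\xi_*$ exchange the first quarter of the block with the second, and the third with the fourth, by translation. Join each token to its image.

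Inside an interval of the recursion, a token reaches either endpoint along a monotone path, with at most three edges per level. Hence any two tokens of a block are joined by a monotone path of at most $\Lambda=O(\log L)$ edges, where $\Lambda$ is an integer.

*Families and groups.* For each power of two $m$ with $2\le m\le R^3$, put $q=\min(m,R)$ and $m'=m/q$. A numbering of the blocks divides them into *$m$-families* of $m$ consecutively numbered blocks. We identify each family with $\{0,\dots,m-1\}$. It consists of $q$ *groups* of $m'$ consecutively numbered blocks.

Besides the natural numbering, fix for each $m$ a second numbering with the same $m$-families and the following property. Within a family, let $S$ and $S'$ be nonempty sets of groups of the first and second numbering. Then
$$\#\{\text{blocks covered by both }S\text{ and }S'\}\le \frac{6m|S||S'|}{R^2}+3(|S|+|S'|)\log R.\tag{A.1}$$
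For $m\le R$, groups are single blocks and the natural numbering works. For $m>R$, apply one random permutation inside every family. The count is hypergeometric with mean $m|S||S'|/R^2$, so (A.1) fails with probability at most $R^{-3(|S|+|S'|)}$. These probabilities sum to less than one.

*Cross edges.* A *scheme* consists of:

- one of the numberings above and a size $m$;
- a type, *plain* or *twisted*;
- an involution $\xi$ of the pieces, which is the identity, $\xi_*$, or the exchange of pieces $p-1$ and $p+1$ for some $1<p<P$.

There are at most $J$ schemes, so each can own a different position in every cell. Cut each block into *$m$-windows* of $m$ cells, numbered consecutively by $x$. The involution $\xi$ acts on windows by translating pieces.

Let $b$ belong to the $m$-family of block $a$. In window $x$ of $a$, the *port for $b$* is the scheme's token in cell $\pi_x(b)$. For plain schemes, $\pi_x(b)=b$. For twisted schemes,
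$$\pi_x(cm'+r)=(\theta^xc)\,m'+r,\qquad c\in\mathbb F_q,\quad0\le r<m'.$$
For all distinct $a,b$ in a family and all $x$, join the port for $b$ in window $x$ of $a$ to the port for $a$ in window $\xi x$ of $b$. Every token has at most one cross edge.

Finally, let row $i$ of $A$ be proportional to $1$ at $i$ and to $2$ at each earlier neighbor of $i$. A token has at most four earlier and four later neighbors. Thus $A$ is causal $(5,2)$-sparse.

**Step 2: Geometric constraints.** Let $Z$ satisfy the hypothesis, and put $t_i=-|z_i|^2$. For $j<i$,
$$2\ln\frac{\mathcal A(Z)_{ij}}{\mathcal A(Z)_{ii}}=t_i-t_j-|z_i-z_j|^2.\tag{A.2}$$
Since $A_{ii}\ge1/9$, the error in row $i$ is at most $A_{ii}/4$ per entry. The ratio in (A.2) therefore lies in $[7/5,3]$ on edges and is at most $1/3$ on non-edges.

It follows that $|z_i-z_j|^2\le t_i-t_j-1/2$ on edges. In particular, $t$ increases by at least $1/2$ at each step within a block. Cauchy–Schwarz along a monotone path gives, for all $i,j$ in one block,
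$$|t_i-t_j|-3\le|z_i-z_j|^2\le\Lambda|t_i-t_j|.\tag{A.3}$$
So the energy of $z$ on an interval of a block is at most $\Lambda$ times its $t$-length.

Now let $\{i,j\}$ and $\{i',j'\}$ be distinct cross edges, with $i,i'$ in one block and $j,j'$ in another. Then
$$\langle z_i-z_{i'},\,z_j-z_{j'}\rangle\ge0.\tag{A.4}$$
Indeed, assume $i,i'$ lie in the later block. Row $i$ prefers its neighbor $j$ to the non-neighbor $j'$, and row $i'$ prefers $j'$ to $j$. Add the two logit inequalities.

**Step 3: Flat and steep blocks.** In a block, let $\tau_p$ be the increase in $t$ from the first token of piece $p$ to the first token of piece $p+1$. For $p=P$, measure to the last token of the block. For large $L$, every $\tau_p\ge6$.

Call the block *flat at $p$*, where $1<p<P$, if $\max(\tau_{p-1},\tau_{p+1})\le2\tau_p$. If there is no such $p$, start from the larger of $\tau_{P/2},\tau_{P/2+1}$ and move outward. This gives either
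$$\tau_{p-1}>2\tau_p\qquad(2\le p\le P/2)\tag{A.5}$$
or the mirror statement in the second half. We then call the block *steep*.

By pigeonhole, we retain $\gtrsim R^3$ blocks that are all flat at the same $p$, or all steep in the same orientation.

**Step 4: The flat case.** For a retained block $a$ and an offset $o$ within a piece, define
$$f_a(o):=\frac{z_{a,p-1,o}-z_{a,p+1,o}}{\sqrt{\tau_p}},$$
where $\tau_p$ is that of block $a$. By (A.3), $|f_a(o)|\approx1$ and $V(f_a)\lesssim1$.

Consider a plain scheme and distinct retained blocks $a,b$ in one family. Let $o_b,o_a$ be the offsets of the ports for $b$ and $a$ in a given window. By (A.4),
$$\langle f_a(o_b),f_b(o_a)\rangle\ \begin{cases}\le0&\text{if $\xi$ exchanges pieces $p-1$ and $p+1$},\\ \ge0&\text{if $\xi$ is the identity}.\end{cases}\tag{A.6}$$

The offsets form $R$ windows of size $R^3$. By averaging, there is one such window $W$ with $V(f_a|_W)\lesssim1/R$ for at least half of the retained blocks. Keep only those blocks.

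Split $W$ into windows $W_1,\dots,W_R$ of size $R^2$. Let $\lambda_c$ be the largest Bessel constant of a family $(f_a(o(a)))_a$ with every $o(a)\in W_c$. By (A.6), Lemma A.3 applies on $W_c$ within each of the $R$ natural $R^2$-families. Hence
$$\lambda_c\lesssim R+\sum_aV(f_a|_{W_c}),\qquad\text{and so}\qquad\sum_c\lambda_c\lesssim R^2.$$
Choose $c$ with $\lambda_c\lesssim R$ and an offset $o\in W_c$. Put $x_a=f_a(o)$, and let $G$ be the Gram matrix of the $x_a$.

Use each of the two schemes in (A.6), with natural numbering and size $R^3$, in the window $W$. For $a\ne b$,
$$G_{ab}-\langle f_a(o_b),f_b(o_a)\rangle=\langle x_a-f_a(o_b),x_b\rangle+\langle f_a(o_b),x_b-f_b(o_a)\rangle .$$
For fixed $a$, Lemma A.2 bounds the sum over $b$ of the squared first terms by $\lesssim R^{-1}\cdot R=1$. For fixed $b$, the sum over $a$ of the squared second terms is $\lesssim\lambda_c/R$, where $W_c$ contains $o_b$. Each $c$ occurs for at most $R^2$ values of $b$. Both total sums are therefore $\lesssim R^3$.

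The two signs in (A.6) bound $|G_{ab}|$ by the sum of the two absolute errors. Thus $\|G\|_F^2\lesssim R^3$, and
$$d\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\gtrsim R^3.$$

**Step 5: Tracks in the steep case.** Assume (A.5). The mirror case is identical, with the last eighth and third quarter in place of the first eighth and second quarter.

In a retained block, call the second quarter *deep*, and let $i_0$ be its last token. Put $h_i=|t_i-t_{i_0}|$ and $h_*=2\tau_{P/4+1}\ge1$. Deep tokens have $h_i\le h_*$. Tokens in the first eighth have
$$h_i\ge\tau_{P/8+1}\ge2^{P/8-1}h_*\ge2L^4h_*.$$

For each power of two $T$, divide $[T,2T)$ into $16\Lambda$ equal ranges. Choose the range containing $h_i$ for the most tokens $i$ of the first eighth. If there are any such tokens, they form an interval $v$, called a *track*, with scale $T_v=T\ge L^4h_*$.

Pigeonhole on $\log T_v$ modulo $\lceil4\log L\rceil$, then on the lengths of the tracks, and then on the blocks. After discarding tracks and blocks, we have $\gtrsim R^3$ blocks with $K$ tracks each, such that:

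- every track has between $s$ and $2s$ tokens, for a common $s$, and $Ks\approx R^4$;
- the scales of distinct tracks in one block differ by a factor of at least $L^4$.

For $i\in v$, set $y_i=(z_i-z_{i_0})/\sqrt{T_v}$. By (A.3), $1/2\le|y_i|^2\le2\Lambda$ and $V(y|_v)\le1/16$. Every vector in the convex hull of $y|_v$ therefore has length $\approx1$.

Let $i\in v$ and $j\in w$ lie in distinct tracks. We claim that
$$\langle y_i,y_j\rangle\le1/L\tag{A.7}$$
in each of the following cases:

(a) the tracks lie in the same block;

(b) each of $i,j$ has a cross edge into the deep quarter of the other's block.

Replacing $z_{i_0}$ by another deep feature of the same block changes $y_i$ by $\lesssim L^{-2}$. So we may choose the base points freely among deep tokens.

In case (b), let $\{i,u'\}$ and $\{u,j\}$ be the two edges. Then (A.4) gives $\langle z_i-z_u,z_j-z_{u'}\rangle\le0$.

In case (a), assume $T_v\ge L^4T_w$, and let $u=\xi_*i$. This is a deep neighbor of $i$. The edge bound and (A.3) give
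$$2\langle z_i-z_u,z_j-z_u\rangle\le|t_i-t_u|+\Lambda|t_j-t_u|-|t_i-t_j|+3\lesssim T_w .$$
Dividing by $\sqrt{T_vT_w}\ge L^2T_w$ proves the claim.

By (A.7)(a) and Lemma A.3 for one-term sequences,
$$\text{vectors chosen from the convex hulls of the tracks of one block, one per track, have }\mathrm{Bes}\lesssim1.\tag{A.8}$$
If $s<2(R+1)J$, then $K\gtrsim R^3$. Comparing the trace and spectral norm of such a Gram matrix gives $d\gtrsim R^3$.

Otherwise, let $m\le R^3$ be the largest power of two with $(R+1)Jm\le s$. Then $m\ge2$ and $mK\approx R^3$. Each track contains $R$ consecutive complete $m$-windows, and we truncate it to these windows.

Choose a natural $m$-family with $\gtrsim m$ retained blocks. From now on, consider only its tracks, of which there are $N\approx R^3$. Let $x_v$ be the mean of $y$ on track $v$.

**Step 6: Averaging over ports.** Fix either of the two numberings associated with $m$.

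*Every group satisfies $\mathrm{Bes}(x_v)\lesssim1$.* For $m'=1$, this is (A.8). Otherwise $q=R$, and each track consists of $R^2$ windows of size $m'$. Let $F_v(o)$ be the average of $y$ at offset $o$ over these windows. Then $V(F_v)\le R^{-2}$, and $x_v$ is the mean of $F_v$.

A group is an $m'$-family containing at most $m'K\lesssim R^2$ tracks. Use the plain scheme of size $m'$ with involution $\xi_*$. Its ports in a track lead into deep quarters, so (A.7) verifies the hypothesis of Lemma A.3 for the $F_v$. That lemma gives the assertion.

*Errors at the twisted ports.* Now use the twisted scheme of size $m$ with involution $\xi_*$. Let $y_v(b)$ be the average of $y$ over the $R$ ports for $b$ in track $v$. Put $\delta_v(b)=y_v(b)-x_v$. If $v\ne w$ lie in blocks $a,b$, possibly equal, then (A.7) gives
$$\langle y_v(b),y_w(a)\rangle\le1/L.\tag{A.9}$$

Fix $v$. Each of its windows consists of $q$ segments of $m'$ cells. Write $y(x,u,o)$ for the vector at offset $o$ in segment $u$ of window $x$. For each group $c$, define
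$$f_c(o):=\frac1R\sum_xy(x,\theta^xc,o).$$
The vectors $y_v(b)$, for $b$ in group $c$, are terms of $f_c$. Multiplication by $\theta^x$ permutes the segments, so convexity gives $\sum_cV(f_c)\le1/R$.

Let $g_x(u)$ be the mean of $y(x,u,\cdot)$. Then $\sum_xV(g_x)\le1$. By Lemma A.4, the means $\bar f_c$ satisfy $\sum_c|\bar f_c-x_v|^2\lesssim1/R$.

Let $\nu_v(c)$ be the energy of the sequence obtained by placing $x_v$ before $f_c$. It is at most $3V(f_c)+2|\bar f_c-x_v|^2$. Hence
$$\sum_c\nu_v(c)\lesssim1/R,\qquad|\delta_v(b)|^2\le\nu_v(c)\quad\text{for }b\text{ in group }c.\tag{A.10}$$
Apply Lemma A.2 separately in each group. Writing $b(w)$ for the block of track $w$, we get
$$\sum_w\langle\delta_v(b(w)),x_w\rangle^2\lesssim\sum_c\nu_v(c)\lesssim1/R.\tag{A.11}$$

**Step 7: Combining the two numberings.** Use superscripts $e=1,2$ for the two numberings. The vectors $x_v$ do not depend on $e$. Let $G$ be their Gram matrix. For $v\ne w$ in blocks $a,b$, expanding (A.9) gives
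$$G_{vw}\le\frac1L+\sum_{e=1}^2\Big(|\langle\delta_v^e(b),x_w\rangle|+|\langle x_v,\delta^e_w(a)\rangle|\Big)+Y_{vw},\tag{A.12}$$
where
$$Y_{vw}:=\min_{e}|\langle\delta^e_v(b),\delta^e_w(a)\rangle| .$$
By (A.11), the middle terms have squared Frobenius norm $\lesssim N/R$. We prove the same bound for $Y$.

Let $\alpha_v(b)$ and $\beta_v(b)$ be the weights $\nu_v^1$ and $\nu_v^2$ of the two groups containing $b$. Put $\Pi_v(b)=\alpha_v(b)\beta_v(b)$. Bounding the squared minimum by the product gives
$$Y_{vw}^2\le\sqrt{\Pi_v(b)\Pi_w(a)}.$$
Since $Y$ is symmetric, we may restrict to ordered pairs with $\Pi_w(a)\le\Pi_v(b)$, losing a factor of at most two.

Fix $v$ and $b$. The restricted sum of $Y_{vw}^2$ over tracks $w$ of $b$ is at most $K\Pi_v(b)$. Also, by (A.8), the family $(\delta^e_w(a))_{w\subset b}$ has Bessel constant $\lesssim1$ for each $e$. So the restricted sum is
$$\lesssim\min\{\alpha_v(b),\ \beta_v(b),\ K\alpha_v(b)\beta_v(b)\}.$$

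Now sum over $b$. Blocks for which either weight is below $1/L$ contribute $\lesssim m/L\le1/R$. Divide the other blocks into $O(\log^2L)$ classes, according to dyadic ranges $[\alpha,2\alpha)$ and $[\beta,2\beta)$ for the two weights.

By (A.10), the corresponding sets of groups satisfy $|S|\lesssim1/(R\alpha)$ and $|S'|\lesssim1/(R\beta)$. By (A.1), one class contributes
$$\lesssim K\alpha\beta\,\frac{m|S||S'|}{R^2}+\alpha|S|+\beta|S'|\lesssim\frac{mK}{R^4}+\frac1R\lesssim\frac1R.$$
Summing over classes and over $v$ proves the bound for $Y$.

Thus (A.12) gives $G\le\mathrm{diag}(G)+E'$ entrywise, with $E'$ symmetric and $\|E'\|_F^2\lesssim N/R\lesssim R^2$. Lemma A.1 yields $\|G\|_{S_3}\lesssim N^{1/3}+R\lesssim R$. Finally, Hölder's inequality gives
$$R^3\lesssim\operatorname{tr}G\le d^{2/3}\|G\|_{S_3}\lesssim d^{2/3}R.$$
Hence $d\gtrsim R^3$. ∎

### A.2 Supporting Lemmas

*Proof of Lemma A.1.* The matrix $Q=E-G$ has nonnegative entries and satisfies $Q\preceq E$. By Perron–Frobenius, $\|Q\|_2=\lambda_{\max}(Q)\le\|E\|_2$.

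Also $\operatorname{tr}Q^3\ge0$. So the absolute cubes of the negative eigenvalues of $Q$ sum to at most the cubes of its positive eigenvalues. By Weyl monotonicity, the latter sum is at most $\|E\|_{S_3}^3$. Thus $\|Q\|_{S_3}\le2^{1/3}\|E\|_{S_3}$. Apply the triangle inequality to $G=E-Q$. ∎

*Proof of Lemma A.2.* Every increment of $f$ is a sum of $O(\log L)$ increments $\Delta_If$ over dyadic intervals. By Cauchy–Schwarz, the left side is
$$\lesssim\sum_I\sum_w\langle\Delta_If,x_w\rangle^2\le\mathrm{Bes}(x_w)\sum_I|\Delta_If|^2.$$
Each dyadic level contributes at most $V(f)$ to the last sum. ∎

*Proof of Lemma A.3.* By convexity, it suffices to consider a selection of one term $x_v$ from each $f_v$ that maximizes the Bessel constant. Call this constant $\lambda$, let $G$ be the Gram matrix, and put $\Omega=\sum_vV(f_v)$. For $v\ne w$,
$$G_{vw}-\langle f_v(p_{vw}),f_w(p_{wv})\rangle=\langle x_v-f_v(p_{vw}),x_w\rangle+\langle f_v(p_{vw}),x_w-f_w(p_{wv})\rangle .$$
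Apply Lemma A.2 to the first term with $v$ fixed, and to the second with $w$ fixed. In both cases the other vectors belong to a selection. The off-diagonal error therefore has squared Frobenius norm $\lesssim\lambda\Omega$.

Lemma A.1 now gives $\lambda\lesssim1+\sqrt{\lambda\Omega}$, and hence $\lambda\lesssim1+\Omega$. ∎

*Proof of Lemma A.4.* Expand $g_x=\sum_\chi\hat g_x(\chi)\chi$ in additive characters, and put $a_\chi^2=\sum_x|\hat g_x(\chi)|^2$. The trivial character contributes exactly $\bar g$ to the average.

For nontrivial $\chi$, the characters $c\mapsto\chi(\theta^xc)$ are distinct for distinct $x$ modulo $q-1$. Each occurs at most $2R/q$ times. Parseval and Cauchy–Schwarz give
$$\sum_c\Big|\frac1R\sum_x\hat g_x(\chi)\chi(\theta^xc)\Big|^2\le\frac{q}{R^2}\cdot\frac{2R}{q}\,a_\chi^2=\frac{2a_\chi^2}{R}.$$

For $0\le\ell<\log q$, consider the $2^\ell$ characters that depend on the leading $\ell+1$ binary digits but not just on the leading $\ell$. They are orthogonal to every function that is constant on the $2^\ell$ dyadic intervals of length $q/2^\ell$. Some such function approximates $g_x$ with mean squared error at most $2^{-\ell}V(g_x)$.

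On this level, therefore, $\sum a_\chi^2\le2^{-\ell}$, and so $\sum a_\chi\le1$. The triangle inequality over all characters finishes the proof. ∎

## B TECHNICAL DETAILS IN SECTION 3

The construction uses two lemmas, proved in Appendix B.2.

**Lemma B.1 (Corrected spherical code).** *There is an absolute $C$ with the following property. Let $q$ be a prime power with $C\log L\le q\le L$, and put $\eta=C(\log L)^2/q^2$. Consider a "conflict" graph on at most $L$ nodes with maximum degree below $q^4$. Fix a subgraph $H$ of maximum degree at most $q^2$, and a collection of disjoint conflict cliques with at least $q$ nodes each. There are unit vectors $e_v\in\mathbb R^{q^3}$ such that:*

1. *$\langle e_v,e_w\rangle\le\eta$ for conflicting nodes, and $|\langle e_v,e_w\rangle|\le\eta$ on edges of $H$;*
2. *for every node $v$ and every clique $S$ of the collection,*
$$\mathbf 1\{v\in S\}-\eta|S|\le\sum_{w\in S}\langle e_v,e_w\rangle\le1+\eta|S|.$$

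**Lemma B.2 (Exact sparse completion).** *Let $\Gamma$ be a graph on $L$ vertices with maximum degree at most $\Delta-1$, and let $0<\beta\le1/2$. Let $B$ be symmetric and supported on the edges and diagonal, with $|B_{ij}|\le1/(2\Delta)$. There are vectors in dimension $O(\Delta^2\beta^{-2}\log L)$ whose Gram matrix equals $I+B$ on the edges and diagonal, and has absolute value at most $3\beta$ elsewhere.*

### B.1 Proof of Theorem 3.1

**Step 1: Blocks and exposed pairs.** Let $s$ be the least power of two with $s\ge L^{2/7}$. Append tokens that attend only to themselves until $s^2$ divides the length. This at most doubles $L$, and deleting these tokens later does not affect earlier rows.

Cut the sequence into $n=O(L^{3/7})$ blocks, each consisting of $s$ tracks of $s$ consecutive tokens. Let $a(i)$ be the block of token $i$.

Let $\Gamma$ join $j<i$ when $A_{ij}>0$, and put $\Delta=2k+1$. Let $N(i)$ be the set of blocks containing $i$ or a neighbor of $i$, so $|N(i)|\le\Delta$. Call a pair $i,j$ *exposed* if
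$$a(i)\in N(j)\quad\text{and}\quad a(j)\in N(i).$$
All edges, and all pairs within one block, are exposed.

Set $\mu=1/(100\Delta^2)$ and $\kappa=\mu/s$. Let $q$ be the least power of two for which the $\eta$ of Lemma B.1 is at most $\kappa/100$. Then $q=O_k(\sqrt s\log L)$. For large $L$, we have $q^2>\Delta s$ and $C\log L\le q\le s$.

**Step 2: A Brownian kernel on each track.** Give the $p$-th token $i$ of a track the position $x_i=1-(2p-1)/(2s)$. For a dyadic interval $I=[l,r]\subseteq[0,1]$, let
$$\phi_I(x)=\frac{\max\{0,\min(x-l,r-x)\}}{\sqrt{r-l}}.$$
Parseval's identity in the Haar basis gives $\min(x,y)=xy+\sum_I\phi_I(x)\phi_I(y)$.

At our positions, intervals shorter than $1/s$ contribute zero. Those of length $1/s$ contribute $\mathbf 1\{x=y\}/(4s)$. Hence, for $j\le i$ in one track,
$$1+x_ix_j+\sum_{|I|>1/s}\phi_I(x_i)\phi_I(x_j)=1+x_i-\frac{\mathbf 1\{i=j\}}{4s}.\tag{B.1}$$

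Organize the left side into $\log s+2$ *levels*. The first two have one node per track, with token coefficients $1$ and $x_i$. Each further level corresponds to one dyadic length. It has one node for each track and each interval $I$ of that length, with coefficients $\phi_I(x_i)$.

At level $\ell$, each token $i$ belongs to one node and has a coefficient $c_\ell(i)\ge0$. By (B.1), $\sum_\ell c_\ell(i)^2\le2$.

Two nodes of a level conflict if they contain an exposed pair. They are adjacent in $H$ if they contain an edge of $\Gamma$. A node with $u$ tokens conflicts with nodes in at most $\Delta u$ blocks, each containing $s^2/u$ nodes. Thus the conflict degree is at most $\Delta s^2<q^4$, and the degree in $H$ is at most $\Delta s<q^2$.

Apply Lemma B.1 at every level, in mutually orthogonal spaces. At the first level, use the blocks as the designated cliques. Let $e_\ell(i)$ be the vector of the node containing $i$.

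**Step 3: Lowering the exposed inner products.** Let $m_a$ be the mean of the first-level node vectors in block $a$. Lemma B.1(2) gives
$$\frac{\mathbf 1\{a=a(i)\}}s-\eta\le\langle e_1(i),m_a\rangle\le\frac2s,\qquad|m_a|^2\le\frac2s.$$
Define
$$p_i:=\sum_\ell c_\ell(i)e_\ell(i)-\mu\sum_{a\in N(i)}m_a .$$

Fix an exposed pair $j\le i$. Put $K_{ij}=1+x_i$ if the tokens share a track, and $K_{ij}=0$ otherwise. The inner product $\langle p_i,p_j\rangle$ has four kinds of terms.

- Shared nodes contribute $K_{ij}-\mathbf 1\{i=j\}/(4s)$, by (B.1).
- Distinct nodes contribute at most $2\eta$. On edges and the diagonal, they contribute at least $-2\eta$.
- Each of the two terms linear in $\mu$ lies in $[-2\Delta\kappa,\ -\kappa+\mu\Delta\eta]$. The upper bound uses exposure.
- The term quadratic in $\mu$ has absolute value at most $2\mu^2\Delta^2/s=\kappa/50$.

Consequently,
$$\langle p_i,p_j\rangle=K_{ij}-\frac{\mathbf 1\{i=j\}}{4s}-r_{ij},\tag{B.2}$$
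where $r_{ij}\ge\kappa$ for all exposed pairs, and $r_{ij}\le6\Delta\kappa$ on edges and the diagonal.

**Step 4: Prescribing the supported entries.** Take any symmetric choice of numbers $\epsilon_{ij}$ on the edges and diagonal with $|\epsilon_{ij}|\le\kappa$. Put $B_{ij}=4s(r_{ij}+\epsilon_{ij})$ there, extended symmetrically. Then $|B_{ij}|\le28\Delta\mu<1/(2\Delta)$.

Apply Lemma B.2 with $\beta=\mu/2$, obtaining vectors $w_i$. Set $u_i=p_i\oplus w_i/\sqrt{4s}$. By (B.2), for $j\le i$,
$$\begin{aligned}\langle u_i,u_j\rangle&=K_{ij}+\epsilon_{ij}&&\text{on edges and the diagonal},\\ \langle u_i,u_j\rangle&\le K_{ij}-\kappa/2&&\text{on all other exposed pairs}.\end{aligned}\tag{B.3}$$

**Step 5: Separating the scales.** Let $M$ be large. Give the last track scale $M$, and give each preceding track $M$ times the scale of its successor. Write $\rho_i$ for the scale of token $i$, and put $\Theta_i=\rho_i^2(1+x_i)$.

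Let $\ell_{ij}=\ln A_{ij}$ when $A_{ij}>0$, and let $\ell_{ii}=-M$ when $A_{ii}=0$. On edges $j<i$ and on the diagonal, choose
$$\epsilon_{ij}=\frac{\Theta_i+\ell_{ij}}{\rho_i\rho_j}-K_{ij}.$$
Within a track, this equals $\ell_{ij}/\rho_i^2$. Between tracks, it tends to zero because $\rho_j\ge M\rho_i$. The choice is therefore admissible for large $M$.

By (B.3), the logit $\langle\rho_iu_i,\rho_ju_j\rangle$ equals $\Theta_i+\ell_{ij}$ on edges and the diagonal. On all other exposed pairs $j<i$, it is at most $\Theta_i-\kappa M^2/2$.

**Step 6: Removing the unexposed pairs.** Let $h_a\in\mathbb R^n$ be the indicator vector of $\{a,\dots,n\}$, and let $(h_a^*)$ be the dual basis. For large $F$ and $M'$, define
$$z_i:=\rho_iu_i\ \oplus\ \Big(M'h_{a(i)}-\frac F{M'}\sum_{a\notin N(i)}h_a^*\Big).$$
For $j\le i$, the new coordinates add
$$M'^2\big(n+1-a(i)\big)-F\,\mathbf 1\{a(j)\notin N(i)\}-F\,\mathbf 1\{a(i)\notin N(j)\}+O(F^2/M'^2)$$
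to the logit. The first term is constant along row $i$ and does not affect Softmax. The next two vanish on exposed pairs and sum to at most $-F$ on all others.

Choose $M$, then $F$, and then $M'$ sufficiently large. The supported logits are then $\ln A_{ij}$ up to a row constant and an arbitrarily small error. All other visible logits are arbitrarily far below them. Hence $\|\mathcal A(Z)-A\|_2<\varepsilon$.

The dimension is independent of these choices and is at most
$$(\log s+2)q^3+O_k(\log L)+n=O_k\big(L^{3/7}(\log L)^4\big).\qquad∎$$

### B.2 Supporting Lemmas

*Proof of Lemma B.1.* We use the following result of Cameron et al. (1978). For every prime power $q$, there are $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$ whose pairwise inner products are $-1/q$ or $1/q^2$. Write $y\sim y'$ when the inner product is $-1/q$. This relation is the collinearity graph of a generalized quadrangle of order $(q,q^2)$. It has degree $q(q^2+1)$, and two distinct points have at most $q^2+1$ common neighbors.

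Properly color the conflict graph with $q^4$ colors, and inject the colors uniformly at random into this code. Let $y_v$ be the point assigned to $v$. Define the set of code points
$$D_v:=\{y_w:\ vw\in H,\ y_w\sim y_v\}.$$
Put $h=C_0\log L$ for a large absolute $C_0$. With positive probability, all of the following hold.

(i) $|D_v|\le hq$ for every $v$.

(ii) For every $v$ and every code point $y\ne y_v$, at most $h$ points of $D_v$ are adjacent to $y$.

(iii) For every designated clique $S$ and every code point $y$, at most $h|S|/q$ nodes $w\in S$ have $y_w\sim y$.

Indeed, after conditioning on $y_v$ in (i) and (ii), these counts are hypergeometric. Their means are at most $2q$, $2$ and $2|S|/q$, respectively. Each bound fails with probability at most $2^{-h}$, and there are $L^{O(1)}$ bounds.

Set
$$b_v=\frac1{2q}\sum_{y\in D_v}y,\qquad\hat e_v=y_v+b_v.$$
By (i) and (ii), $\langle b_v,y_v\rangle=O(h/q)$, and for every code point $y\ne y_v$,
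$$\langle b_v,y\rangle=\frac{\mathbf 1\{y\in D_v\}}{2q}+O(h/q^2).$$
Summing over $y\in D_w$ gives
$$\langle b_v,b_w\rangle=\frac{|D_v\cap D_w|}{4q^2}+O(h^2/q^2).$$

If $y_v\ne y_w$, then $|D_v\cap D_w|\le h$ by (ii). Therefore
$$\langle\hat e_v,\hat e_w\rangle=-\frac{\mathbf 1\{y_v\sim y_w\}}q+\frac{\mathbf 1\{y_w\in D_v\}+\mathbf 1\{y_v\in D_w\}}{2q}+O(h^2/q^2).\tag{B.4}$$
The first two terms sum to a number in $[-\mathbf 1\{y_v\sim y_w\}/q,\,0]$. They cancel on edges of $H$.

If $y_v=y_w$, the same estimates give $\langle\hat e_v,\hat e_w\rangle=1+O(h/q)$. For $C$ large relative to $C_0$, this is positive, and $1/2\le|\hat e_v|\le2$. Let $e_v=\hat e_v/|\hat e_v|$.

Conflicting nodes have different code points, so (B.4) proves assertion 1.

For assertion 2, at most one $w\in S$ has $y_w=y_v$. Its contribution lies in $[0,1]$, and equals $1$ if $v\in S$. By (B.4) and (iii), the remaining contributions sum to $O(h^2|S|/q^2)$ in absolute value. ∎

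*Proof of Lemma B.2.* Since $\|B\|_2\le1/2$, the matrix $(1-\beta)I+B$ is positive semidefinite, with diagonal at most $2$. By the Johnson–Lindenstrauss lemma, it is approximated entrywise within $\beta/\Delta$ by the Gram matrix of vectors $w_i'$ in dimension $O(\Delta^2\beta^{-2}\log L)$.

Consider the residual needed to reach $I+B$ on the edges and diagonal, and set its other entries to zero. Its edge entries have absolute value at most $\beta/\Delta$. Its diagonal entries lie in $[\beta-\beta/\Delta,\ 2\beta]$. It is therefore diagonally dominant, and is a sum of positive semidefinite matrices of rank at most one, one supported on each edge and one on each vertex.

Greedily color these edges and vertices with $O(\Delta^2)$ colors, so that two objects of the same color are disjoint and are not joined by an edge. Place the rank-one factors of each color in one shared coordinate.

The resulting vectors $w_i''$ reproduce the residual exactly on the edges and diagonal, and $|w_i''|^2\le2\beta$. By Cauchy–Schwarz, the vectors $w_i'\oplus w_i''$ have all other inner products at most $\beta/\Delta+2\beta\le3\beta$ in absolute value. ∎
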